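\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}

\title{Non-degenerate central limit theorems for Ripley's $K$-function and multilinear statistics of critical point processes}
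\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The critical points of a stationary Gaussian random field, or those with prescribed indices, form a spatial point process. Chevallier, Coeurjolly and Waagepetersen proved a joint central limit theorem for the estimates of its intensity and of a $K$-function from which small distances are removed. They left open the case of Ripley's $K$-function itself and the positivity of the limiting variance. We settle both questions under their assumptions. We also treat finite-range statistics of any order $k$, for $C^2$ fields with a spectral density, a locally finite $2k$th moment of the number of critical points, and covariance derivatives of orders $2$ to $4k$ that are square summable at infinity. In dimension $d\ge2$, the limiting variance of such a statistic can vanish only for multiples of the alternating count of critical points. For isotropic fields, under stronger moment and decay assumptions and a low-frequency condition that is automatic when $d\le4$, we prove a functional central limit theorem for the estimated $K$-function. All the results hold for every Mat\'ern field with regularity $\nu>2$, whereas the earlier theorem requires $\nu>5$.
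\end{abstract}

\tableofcontents

\section{Introduction}

Second-order inference for a point pattern usually rests on two summaries, the intensity and Ripley's $K$-function. Confidence regions and minimum contrast methods require a central limit theorem for their estimates, with a covariance matrix that can be inverted. Goodness-of-fit tests based on a whole range of distances require a functional limit theorem.

Chevallier, Coeurjolly and Waagepetersen \cite{CCW} proposed the critical points of a Gaussian random field $\bX$ as a model for point patterns. Their main asymptotic result \cite[Theorem~8]{CCW} concerns isotropic $C^5$ fields whose covariance has integrable derivatives up to order four. It gives the asymptotic normality of linear statistics and of bilinear statistics that ignore pairs of points closer than a fixed $\eta>0$. The cutoff is there because the joint law of the derivatives of $\bX$ at two points degenerates when the points merge. The removal of $\eta$ and the positivity of the limiting variances are listed as open problems in \cite[Section~6]{CCW}.

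More is known for linear statistics. Central limit theorems were obtained by chaos expansions in \cite{EL,Nic,ADD}. Gass \cite{Gass} proved asymptotic normality and positivity of the variance for the total number of critical points under a square integrability condition. Ancona, Gass, Letendre and Stecconi \cite{AGLS} obtained the asymptotics of all its cumulants for sufficiently smooth fields. The limit theorems of these papers are stated for sums over points, not over pairs. For other point processes, Frommer and Hanke \cite{FH} proved that pair statistics of projection determinantal processes and of superstable Gibbs processes have a variance of volume order, and Biscio and Svane \cite{BS} proved functional limit theorems for the $K$-function under strong weak-dependence assumptions.

Our first contribution is a central limit theorem without any cutoff, for statistics of any order that may depend on the indices of the points (Theorem~\ref{thm:clt}). For order $k$, it requires a spectral density, a $2k$th local moment, and square summability of derivatives of the covariance away from the origin. Isotropy is not needed. For $k=2$ the theorem also holds under the assumptions of \cite{CCW}.

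The second contribution is the positivity of the limiting variance (Theorem~\ref{thm:var}). Given a spectral density and the moment condition, every nonzero finite-range statistic of the process of critical points with indices in a given set has a variance of at least volume order. For linear statistics, positivity is usually obtained by computing one chaos component. We compute none. We show that a statistic with vanishing variance must equal zero on the critical points of almost every deterministic Morse function that is linear at infinity, and these functions are numerous enough to determine the statistic.

We then turn to the $K$-function of isotropic fields (Theorem~\ref{thm:K}). Under the assumptions of \cite{CCW}, their theorem holds with $\eta=0$ and a positive definite covariance matrix. Under the assumptions we make for order four, together with a low-frequency condition when $d\ge5$, the convergence is functional. This covers all Mat\'ern fields with $\nu>2$, that is, all those with $C^2$ paths. When $d\le4$ it also covers Cauchy covariances with an arbitrarily slow power decay.

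Several tools are borrowed. The central limit theorem follows the scheme of \cite{BM,Arc,EL}, which \cite{CCW} adapted to pairs. Kergin interpolation \cite{Ker,Mic} was applied to Kac--Rice densities in \cite{GS,AL}. The spectral formula for the variance of a chaos component is central in \cite{Gass}, and our fourth moment bound uses a clustering and graph expansion in the spirit of \cite{AGLS}. Large deterministic perturbations of the field were used in \cite{BMM} to prove positivity of a variance, within a martingale argument.

Section~\ref{sec:back} fixes the notation. Section~\ref{sec:main} presents the assumptions and the results, and Section~\ref{sec:concl} lists what remains open. The proofs are in the appendices.

\section{Background on Gaussian fields and their critical points}\label{sec:back}

\subsection{Gaussian random fields}

The following condition is in force throughout the paper.
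\begin{itemize}
\item[(A.1)] $\bX=\{X(x),x\in\R^d\}$ is a centered stationary Gaussian field with unit variance and a.s.\ $C^2$ paths. Its spectral measure $F$ has a density $f$.
\end{itemize}
The covariance is $c(x)=\int e^{\ii\omega\cdot x}F(\mathrm d\omega)$, and $X'$ and $X''$ are the gradient and the Hessian. The letter $\kappa$ denotes a positive constant that may change from line to line.

Let $\cH\subset L^2(\Omega)$ be the Gaussian space spanned by $\bX$, with norm $\|\cdot\|$. The map $X(x)\mapsto e^{\ii\omega\cdot x}$ extends to an isometry $Z\mapsto\widehat Z$ from $\cH$ into $L^2(F)$, and to tensor powers. We call $\widehat Z$ the symbol of $Z$. Let $H_q$ be the monic Hermite polynomials and $I_q$ the multiple Wiener--It\^o integral on symmetric tensors. Thus $I_q(Z^{\otimes q})=H_q(Z)$ when $\|Z\|=1$, and $\E\{I_q(g)^2\}=q!\|g\|^2$. We write $\pi_q$ for the projection onto the $q$th chaos and $\pi_{\ge2}=\sum_{q\ge2}\pi_q$.

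A \emph{tuple} $\bt=(t_1,\dots,t_j)$ always consists of pairwise distinct points, and $X'(\bt)$ and $X''(\bt)$ collect the gradients and Hessians at these points. Let $V_\bt\subset E_\bt\subset\cH$ be the spaces spanned by the entries of $X'(\bt)$ and of $\{X'(\bt),X''(\bt)\}$, respectively. The symbol of $Z\in E_\bt$ is an exponential polynomial, which cannot vanish on a set of positive measure unless all its coefficients do. Hence $\{X'(\bt),X''(\bt)\}$ is non-degenerate, and $\dim E_\bt=jD$ with $D=d+d(d+1)/2$. For $Z\in E_\bt$ and a function $h$, we denote by $Z[h]$ the number obtained on replacing $\bX$ by $h$ in the expression of $Z$.

\subsection{Critical point processes}

Let $\bY=\{x:X'(x)=0\}$ and $N(B)=\#(\bY\cap B)$. Since $X'$ is $C^1$ and $X'(x)$ has a bounded density, a.s.\ all critical points are non-degenerate \cite[Proposition~2.1]{AAL}. The index $\iota(M)$ of a symmetric matrix $M$ is its number of negative eigenvalues. For a nonempty $\cL\subseteq\{0,\dots,d\}$, $\bY_\cL$ is the process of critical points whose Hessian has index in $\cL$. Its intensity is $\rho_\cL>0$, and its $K$-function is defined by
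\[
\rho_\cL^2K_\cL(r)=\E\,\#\{(t_1,t_2)\in\bY_\cL^2:\ t_1\in[0,1]^d,\ 0<|t_1-t_2|\le r\}.
\]

Let $p_\bt$ be the density of $X'(\bt)$ and $J(\bt)=\prod_a|\det X''(t_a)|$. The Kac--Rice formula states that, for a finite family $Z$ of elements of $\cH$ and a measurable $\Psi\ge0$,
\begin{equation}\label{eq:KR}
\E\sum_{\bt\in\bY^j}^{\ne}\Psi\{\bt,X''(\bt),Z\}
=\int p_\bt(0)\,\E\big[\Psi\{\bt,X''(\bt),Z\}J(\bt)\,\big|\,X'(\bt)=0\big]\dd\bt .
\end{equation}
For bounded continuous $\Psi$ and compact sets of tuples this is \cite[Theorem~6.4]{AW}. The general case follows because both sides define measures. In particular $\rho(\bt)=p_\bt(0)\E\{J(\bt)\mid X'(\bt)=0\}$ is the $j$th order intensity of $\bY$.

\section{Asymptotics for multilinear functionals}\label{sec:main}

\subsection{Multilinear statistics}

Let $W_n=[-n/2,n/2]^d$, and $\Delta_i=i+[-1/2,1/2)^d$ for $i\in\Z^d$. Fix an order $k\ge1$ and a range $R>0$. Let $\cT$ be the set of tuples with $1\le j\le k$ points and diameter at most $R$. An integral over $\cT$ is a sum over $j$ of Lebesgue integrals. Put $\cT(B)=\{\bt\in\cT:t_1\in B\}$, and let $\mathbf 1_i$ be the indicator of $\cT(\Delta_i)$.

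Consider a bounded measurable function $\psi(\bt,\ell)$ of a tuple $\bt\in\cT$ and a vector $\ell$ of indices, vanishing outside $\cT(B)$ for some bounded $B$. We set
\[
S(\psi)=\sum_{\bt\in\cT,\ \bt\subset\bY}\psi[\bt,\iota\{X''(\bt)\}],
\qquad |\psi|(\bt)=\max_\ell|\psi(\bt,\ell)| .
\]
A \emph{test function} is a bounded measurable $\phi(\bt,\ell)$, zero outside $\cT$, that is invariant under translations of $\bt$ and under simultaneous permutations of $\bt$ and $\ell$. Uniformly bounded measurable functions $w_n(\bt)$ vanishing outside $\cT(W_n)$ are \emph{weights with profile $w$} if $w$ is bounded, measurable, zero outside $W_1$, and
\[
\int_\cT|w_n(\bt)-w(t_1/n)|\,\rho(\bt)\dd\bt=o(n^d).
\]
We study the statistics $S(w_n\phi)$. The main examples are, for $r\le R$ and $n\ge2R$,
\begin{equation}\label{eq:est}
\hat\rho_\cL=\frac{\#(\bY_\cL\cap W_n)}{n^d},\qquad
P_n(r)=\sum^{\ne}_{t_1,t_2\in\bY_\cL\cap W_n}\frac{\mathbf 1(|t_1-t_2|\le r)}{|W_n\cap(W_n+t_1-t_2)|}.
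\end{equation}
Both $n^d\hat\rho_\cL$ and $n^dP_n(r)$ have this form with profile $\mathbf 1_{W_1}$, and $\E P_n(r)=\rho_\cL^2K_\cL(r)$. The translation corrected estimate of the $K$-function is $\hat K_\cL(r)=P_n(r)/\hat\rho_\cL^{\,2}$, with $0/0=0$.

\subsection{Assumptions and discussion}

\begin{itemize}
\item[(A.2)]$[p]$\quad $\E\{N(\Delta_0)^p\}<\infty$.
\item[(A.3)]$[p]$\quad The function $c$ is $C^{2p}$ outside a ball and, for some $L$,
\[
\sum_{|i|\ge L}\ \max_{2\le|\alpha|\le2p}\ \sup_{\Delta_i}|\partial^\alpha c|^2<\infty .
\]
\item[(A.4)] $\bX$ is isotropic and a.s.\ $C^5$. There is a decreasing function $\Xi$ with $\int_1^\infty r^{d-1}\Xi(r)\dd r<\infty$ such that $|\partial^\alpha c(x)|\le\Xi(|x|)$ for $1\le|\alpha|\le4$ and $|x|\ge1$.
\item[(A.5)] $F\{B(0,\varepsilon)\}=o(\varepsilon^{d-4})$ as $\varepsilon\to0$.
\end{itemize}

Condition (A.2)$[2k]$ makes statistics of order $k$ square integrable. By \cite[Theorem~1.2]{GS}, (A.2)$[p]$ holds for a $C^{p+1}$ Gaussian field such that $\{\partial^\alpha X(x)\}_{|\alpha|\le p}$ is non-degenerate for every $x$. This non-degeneracy follows from (A.1). Condition (A.3) concerns only the behavior of $c$ at infinity and does not restrict the regularity of the paths. Condition (A.5) is automatic when $d\le4$.

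Condition (A.4) follows from conditions $(\mathcal C.1)[5]$ and $(\mathcal C.4)$ of \cite[Theorem~8]{CCW}. It implies (A.2)$[4]$. It also implies that each measure $\omega_aF(\mathrm d\omega)$ has a bounded density. So $F$ is absolutely continuous, apart from a possible atom at the origin, which only adds a random constant to $\bX$. Thus (A.1) is no restriction in the setting of \cite{CCW}. Moreover $f(\omega)\le\kappa/|\omega|$, so that (A.4) implies (A.5).

We say that $(\mathrm H_k)$ holds if (A.2)$[2k]$ and (A.3)$[2k]$ hold, or if $k\le2$ and (A.4) holds.

\begin{proposition}\label{prop:ex}
Conditions (A.1), (A.5), and (A.2)$[p]$ and (A.3)$[p]$ for every $p$, hold for the Mat\'ern covariance with any $\nu>2$ and for the Gaussian covariance, in every dimension. When $d\le4$ they also hold for the Cauchy covariance $(1+|x|^2)^{-\beta/2}$ with any $\beta>0$.
\end{proposition}

The proof is in Appendix~\ref{app:ex}. Only the moment condition for Mat\'ern fields needs an argument.

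\subsection{Hermite expansions up to the diagonal}

The first lemma replaces the cutoff $\eta$. Its constant does not depend on how close the points are.

\begin{lemma}\label{lem:kergin}
There is $\kappa=\kappa(F,k,R)$ such that, for every $\bt\in\cT$ with $j$ points, every $Z\in E_\bt$ and every $h$ that is $C^{2j}$ near the convex hull of $\bt$,
\begin{equation}\label{eq:kergin}
|Z[h]|\le\kappa\|Z\|\max_{1\le|\alpha|\le2j}\ \sup_{\mathrm{conv}(\bt)}|\partial^\alpha h| .
\end{equation}
When $j=2$, the maximum may be restricted to $|\alpha|\le3$ at the price of a factor $|t_1-t_2|^{-1}$.
\end{lemma}

Let $\gamma(\bt,\bs)\in[0,1]$ be the largest correlation between an element of $E_\bt$ and an element of $E_\bs$.

\begin{lemma}\label{lem:corr}
(i) Assume (A.3)$[p]$ and let $R'>0$. There is an even $\Gamma\in\ell^2(\Z^d)$ such that $\gamma(\bt,\bs)\le\Gamma(i-i')$ whenever $\bt\subset B(i,R')$ and $\bs\subset B(i',R')$ have at most $p$ points in total.

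(ii) Assume $(\mathrm H_k)$. There are an even $\Gamma\in\ell^2(\Z^d)$ and a translation invariant function $\tau\ge1$ with $\int_{\cT(\Delta_0)}\tau^2\rho<\infty$ such that
\[
\gamma(\bt,\bs)\le\tau(\bt)\tau(\bs)\Gamma(i-i'),\qquad \bt\in\cT(\Delta_i),\ \bs\in\cT(\Delta_{i'}).
\]
Moreover, the supremum of $\gamma(\bt,\bs)$ over these tuples tends to $0$ as $|i-i'|\to\infty$.
\end{lemma}

We now describe the chaos components. Let $y_\bt$ be the standard Gaussian vector of the Euclidean space $E_\bt$ defined by $Z=\langle Z,y_\bt\rangle$ for $Z\in E_\bt$. Given $\psi$, define a signed measure on $E_\bt$ by
\[
\mu_\bt(A)=p_\bt(0)\,\E\big(\psi[\bt,\iota\{X''(\bt)\}]\,J(\bt)\,\mathbf 1(y_\bt\in A)\,\big|\,X'(\bt)=0\big).
\]
Define the symmetric tensor $g_{q,\bt}\in E_\bt^{\otimes q}$ by
\[
q!\,\langle g_{q,\bt},Z^{\otimes q}\rangle=\int H_q(\langle Z,y\rangle)\,\mu_\bt(\mathrm dy),\qquad Z\in E_\bt,\ \|Z\|=1 .
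\]

\begin{proposition}\label{prop:chaos}
Assume (A.2)$[2k]$. For every $q\ge0$,
\begin{equation}\label{eq:chaos}
\pi_qS(\psi)=I_q\Big(\int_\cT g_{q,\bt}\dd\bt\Big),\qquad
\sqrt{q!}\,\|g_{q,\bt}\|\le\kappa\,(q+1)^{kD/2}\,|\psi|(\bt)\,\rho(\bt),
\end{equation}
where $\kappa$ depends only on $k$ and $d$.
\end{proposition}

Near the diagonal, the Hermite coefficients are therefore no more singular than the intensity, which is integrable. The three statements are proved in Appendix~\ref{app:chaos}.

\subsection{Limiting variance and asymptotic normality}

\begin{theorem}\label{thm:var}
(i) Assume $(\mathrm H_k)$. For test functions $\phi,\phi'$, the series
\[
\cC(\phi,\phi')=\sum_{q\ge2}\sum_{i\in\Z^d}\Cov\{\pi_qS(\phi\mathbf 1_0),\pi_qS(\phi'\mathbf 1_i)\}
\]
converges absolutely. If $w_n,w_n'$ are weights with profiles $w,w'$, then
\[
n^{-d}\,\Cov\{\pi_{\ge2}S(w_n\phi),\pi_{\ge2}S(w_n'\phi')\}\to\langle w,w'\rangle_{L^2}\,\cC(\phi,\phi').
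\]

(ii) Assume only (A.2)$[2k]$, and let $d\ge2$. Suppose that the test function $\phi$ satisfies
\begin{equation}\label{eq:deg}
\liminf_{n\to\infty}n^{-d}\,\Var\{\pi_{\ge2}S(\phi\mathbf 1_{\cT(W_n)})\}=0 .
\end{equation}
Then $\phi=0$ almost everywhere on tuples of two or more points, and $\phi(t,\ell)=a(-1)^\ell$ on single points, for some $a\in\R$.

(iii) Assume only (A.2)$[2k]$, and let $d\ge1$. Let $\phi(\bt,\ell)=\tilde\phi(\bt)\prod_a\mathbf 1(\ell_a\in\cL)$ be a test function. If \eqref{eq:deg} holds, then $\tilde\phi=0$ almost everywhere.
\end{theorem}

Under $(\mathrm H_k)$, \eqref{eq:deg} means that $\cC(\phi,\phi)=0$. An exception is to be expected in (ii), since the alternating count in $W_n$ is determined by $X'$ on the boundary of $W_n$. Theorem~\ref{thm:var} is proved in Appendix~\ref{app:var}.

The first chaos has been set aside because its variance may grow faster than $n^d$. Being exactly Gaussian, it does not affect asymptotic normality.

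\begin{theorem}\label{thm:clt}
Assume $(\mathrm H_k)$. Let $\Phi_n=\{S(w_n^a\phi^a)\}_{1\le a\le m}$, where the $\phi^a$ are test functions and the $w_n^a$ are weights with profiles $w^a$. Put $\Sigma_{ab}=\langle w^a,w^b\rangle_{L^2}\,\cC(\phi^a,\phi^b)$. Then $n^{-d/2}\pi_{\ge2}\Phi_n\xrightarrow{\mathcal D}\cN(0,\Sigma)$. If $\Sigma$ is positive definite, then
\[
\Var(\Phi_n)^{-1/2}(\Phi_n-\E\Phi_n)\xrightarrow{\mathcal D}\cN(0,\mathrm{Id}).
\]
\end{theorem}

By Theorem~\ref{thm:var}(iii), $\Sigma$ is positive definite for statistics of $\bY_\cL$ that have a common nonzero profile and test functions that are linearly independent modulo null sets. Our last result concerns the estimates \eqref{eq:est}.

\begin{theorem}\label{thm:K}
Let $\bX$ be isotropic and satisfy (A.5), and let $\cL$ be nonempty.

(i) Assume $(\mathrm H_2)$. For all $0<r_1<\dots<r_m$,
\[
n^{d/2}\big\{\hat\rho_\cL-\rho_\cL,\ \hat K_\cL(r_1)-K_\cL(r_1),\dots,\hat K_\cL(r_m)-K_\cL(r_m)\big\}\xrightarrow{\mathcal D}\cN(0,\Sigma_\cL),
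\]
and the matrix $\Sigma_\cL$, given by \eqref{eq:SigmaL}, is positive definite.

(ii) Assume (A.2)$[8]$ and (A.3)$[8]$. For every $R>0$, $n^{d/2}(\hat\rho_\cL-\rho_\cL,\hat K_\cL-K_\cL)$ converges in distribution in $\R\times D[0,R]$. The limit is centered Gaussian and its second component has continuous paths.
\end{theorem}

Part (i) holds under (A.4) alone. It contains \cite[Theorem~8(ii)]{CCW}, whose modified $K$-function is $K_\cL(r)-K_\cL(\eta)$. By Proposition~\ref{prop:ex}, both parts hold for every Mat\'ern field with $\nu>2$. Theorems~\ref{thm:clt} and~\ref{thm:K} are proved in Appendices~\ref{app:clt} and~\ref{app:K}.

\section{Conclusion and perspectives}\label{sec:concl}

The results above answer the second and third questions of \cite[Section~6]{CCW}. Three limitations remain. First, the random wave model has no spectral density and is not covered. Second, the functional limit theorem uses eight moments and (A.3)$[8]$, and we have not proved it under (A.4) alone. Third, the proof of positivity is qualitative. It gives no numerical lower bound on $\Sigma_\cL$, which in practice has to be estimated or simulated.

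\appendix

\section{Proof of Proposition~\ref{prop:ex}}\label{app:ex}

The Mat\'ern and Gaussian covariances have bounded spectral densities, and all their derivatives decay exponentially at infinity. The Cauchy covariance is a scale mixture of Gaussian ones, so it has a spectral density. Its derivatives of order at least two are $O(|x|^{-\beta-2})$, which is square summable when $d\le4$. This gives (A.1), (A.3) and (A.5). Gaussian and Cauchy fields are smooth, so they satisfy (A.2) by \cite{GS}.

It remains to prove (A.2)$[p+1]$, for any $p\ge1$, when $f(\omega)\asymp(1+|\omega|^2)^{-\nu-d/2}$ with $\nu>2$. We use a form of local nondeterminism, compare \cite{Pitt}. Put $\theta=1/(2p+2)$ and fix $H\in(0,1)$ with $2+H<\nu$. Choose a non-integer $\nu'\in(2+H,\nu)$ such that $\varepsilon:=(2d+1)(\nu-\nu')<H\theta$. The paths are locally $C^{\nu'}$, so $M=1+\|X\|_{C^{\nu'}(3\Delta_0)}$ has all moments by Fernique's theorem.

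\paragraph{Step 1. One cube.}
Let $Q=z+\delta\Delta_0$ be a dyadic subcube of $\Delta_0$, and $3Q$ the closed concentric cube of side $3\delta$. Fix a smooth $\chi$ supported in the interior of $3\Delta_0$ and equal to $1$ near the closure of $\Delta_0$. For $v\in\R^d$, put $h_v(z+\delta y)=\delta^\nu\chi(y)\,v\cdot y$. The Cameron--Martin space of $\bX$ is $H^{\nu+d/2}(\R^d)$, and by scaling the norm of $h_v$ in it is comparable to $|v|$, uniformly in $Q$. Hence
\[
X=\tilde X+h_\zeta ,
\]
where $\zeta$ is a centered Gaussian vector, independent of $\tilde X$, with covariance comparable to the identity. Define $\tilde M$ from $\tilde X$ as $M$ is defined from $X$. Then $M\le\tilde M+\kappa|\zeta|$, and $\tilde M\le\E(M\mid\tilde X)$ by convexity.

Let $U(y)=\delta^{1-\nu}\tilde X'(z+\delta y)$, so that $N(Q)=\#\{y\in\Delta_0:U(y)=-\zeta\}$. The area formula gives
\[
\E\{MN(Q)\mid\tilde X\}\le\kappa\tilde M\int_{\Delta_0}(1+|U|)^{-d-1}|\det U'|\dd y .
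\]
Let $P$ be the Taylor polynomial of $U$ at $0$ of degree $\lfloor\nu'\rfloor-1$. Then $\|U-P\|_{C^1(\Delta_0)}\le\kappa A$, where $A=\tilde M\delta^{\nu'-\nu}\ge1$. So the integrand is at most $\kappa A^{2d+1}(1+|P|)^{-d-1}$ times the sum of the absolute values of all minors of $P'$, including the empty minor $1$.

Consider the minor with rows $I$ and columns $I'$, and freeze the variables outside $I'$. By B\'ezout's theorem, every point has a bounded number of regular preimages under $(P_a)_{a\in I}$. By the area formula, the integral of the absolute value of this minor against $(1+|P|)^{-d-1}$ is therefore at most $\kappa$. We obtain
\begin{equation}\label{eq:cube}
\E\{MN(Q)\mid\tilde X\}\le\kappa\delta^{-\varepsilon}\tilde M^{2d+2}\le\kappa\delta^{-\varepsilon}\,\E(M^{2d+2}\mid\tilde X).
\end{equation}

\paragraph{Step 2. Summation over cubes.}
Let $\sigma(t)$ be the smallest singular value of $X''(t)$. By Taylor's formula, distinct critical points $t,s\in\Delta_0$ satisfy
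\begin{equation}\label{eq:sep}
\sigma(t)\le\kappa M|t-s|^H .
\end{equation}
For $\lambda>0$, let $\bY^\lambda$ be the set of critical points in $\Delta_0$ with $\sigma\ge\lambda$, and $N_\lambda$ its cardinality. By \eqref{eq:sep}, $N_\lambda\le\kappa(1+M/\lambda)^{d/H}$, so $N_\lambda$ has all moments. The variable $T=\sum_{t\in\bY\cap\Delta_0}\sigma(t)^{-1}$ is integrable by \eqref{eq:KR}, because $|\det X''|/\sigma\le|X''|^{d-1}$.

For a $p$-tuple $\bt\subset\bY^\lambda$, let $\mathcal W(\bt)$ be the family of maximal dyadic cubes $Q\subset\Delta_0$ such that $3Q$ contains no point of $\bt$. These cubes cover $\Delta_0\setminus\bt$. Each lies within distance $\kappa\delta_Q$ of a point of $\bt$, where $\delta_Q$ is its side. Hence there are at most $\kappa$ of each size. If such a cube contains a critical point, \eqref{eq:sep} gives $1\le\kappa M\delta_Q^{H\theta}\max_a\sigma(t_a)^{-\theta}$. Therefore
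\[
N_\lambda(N_\lambda-1)\cdots(N_\lambda-p)\le\kappa\sum_Q\delta_Q^{H\theta}A_Q\,MN(Q),
\qquad A_Q=\sum_{\bt:\,Q\in\mathcal W(\bt)}\max_a\sigma(t_a)^{-\theta}.
\]
The variable $A_Q$ depends only on $X$ outside $3Q$, so it is a function of the field $\tilde X$ attached to $Q$. We apply \eqref{eq:cube} to each term and use $\sum_Q\delta_Q^{H\theta-\varepsilon}A_Q\le\kappa N_\lambda^pT^\theta$. This yields
\[
\E N_\lambda^{p+1}\le\kappa+\kappa\,\E(N_\lambda^pT^\theta M^{2d+2})
\le\kappa+\kappa\,(\E N_\lambda^{p+1})^{p/(p+1)}\,\|T^\theta M^{2d+2}\|_{L^{p+1}} .
\]
The last norm is finite by the choice of $\theta$, and $\kappa$ does not depend on $\lambda$. So $\E N_\lambda^{p+1}$ is bounded in $\lambda$, and we let $\lambda\to0$. \qed

\section{Proofs of Lemmas~\ref{lem:kergin}--\ref{lem:corr} and Proposition~\ref{prop:chaos}}\label{app:chaos}

\subsection{Proof of Lemma~\ref{lem:kergin}}

By stationarity we take $t_1=0$. Let $\bx=(x_1,\dots,x_{2j})=(t_1,t_1,\dots,t_j,t_j)$. Denote by $[x_1,\dots,x_m]g$ the mean of $g(\sum_a\lambda_ax_a)$ for $\lambda$ uniform on the standard simplex. For smooth $g$, the Newton form of Kergin interpolation \cite{Mic} reads
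\begin{align*}
g(y)={}&\sum_{m=0}^{2j-1}\frac1{m!}\big([x_1,\dots,x_{m+1}]\nabla^mg\big)(y-x_1,\dots,y-x_m)\\
&+\frac1{(2j)!}\big([x_1,\dots,x_{2j},y]\nabla^{2j}g\big)(y-x_1,\dots,y-x_{2j}).
\end{align*}
Each node is doubled, so the remainder and its gradient vanish at every $t_a$. Applying this to the components of $h'$, we find real coefficients $c_\alpha$ such that
\begin{equation}\label{eq:L}
Z[h]=\sum_{1\le|\alpha|\le2j}c_\alpha L_\alpha^\bx h,\qquad
L^\bx_\alpha h=[x_1,\dots,x_{|\alpha|}]\partial^\alpha h .
\end{equation}
By approximation, \eqref{eq:L} holds for all $h$ as in the lemma.

For any nodes $\bx$, distinct or not, the distributions $L_\alpha^\bx$ are linearly independent. Indeed, $L_\alpha^\bx(y^\beta)=\beta!\,\mathbf 1(\alpha=\beta)$ when $|\beta|\le|\alpha|$. Their symbols $L_\alpha^\bx(e^{\ii\omega\cdot})$ are thus linearly independent entire functions, which depend continuously on $\bx$. Fix a ball $B$ with $F(B)>0$. The Gram matrix of the symbols in $L^2(B,F)$ is positive definite and continuous in $\bx$, hence uniformly positive definite on the compact set $\{\max_a|x_a|\le R\}$. It follows that $\sum c_\alpha^2\le\kappa\int|\widehat Z|^2\dd F=\kappa\|Z\|^2$, which proves \eqref{eq:kergin}.

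Let $j=2$ and $t_2-t_1=re$ with $|e|=1$. The term $m=3$ of the interpolation formula contributes only to the gradient of $g$ at $t_2$, through $\nabla^3g(re,re,\cdot)$. Hence $\sum_{|\alpha|=4}c_\alpha\partial^\alpha=\partial_eP(\partial)$ for a homogeneous cubic polynomial $P$. Its coefficients are $O(\|Z\|)$, since multiplication by a unit linear form is uniformly injective. The corresponding part of \eqref{eq:L} is
\[
\int_0^16\lambda(1-\lambda)\,\{\partial_eP(\partial)h\}(t_1+\lambda re)\dd\lambda .
\]
One integration by parts removes $\partial_e$ and produces the factor $r^{-1}$. \qed

\subsection{Proof of Lemma~\ref{lem:corr}}

For $Z\in E_\bt$ and $Z'\in E_\bs$, the covariance of $Z$ and $Z'$ is obtained by applying $Z$ in $x$ and $Z'$ in $y$ to $c(x-y)$. We use \eqref{eq:kergin} in each variable. For large $|i-i'|$ this gives
\begin{equation}\label{eq:gam}
\gamma(\bt,\bs)\le\kappa\max_{2\le|\alpha|\le2p}\ \sup_{B(i-i',2R')}|\partial^\alpha c| .
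\end{equation}
For the remaining values of $i-i'$ we take $\Gamma=1$. This proves (i), and also (ii) with $\tau=1$ under (A.2)$[2k]$ and (A.3)$[2k]$.

Now assume (A.4) and $k\le2$. Then $\int|\omega|^{10}\dd F<\infty$, so the derivatives of $c$ up to order $10$ are bounded and tend to $0$ at infinity. The last assertion of (ii) follows from \eqref{eq:gam} with $p=4$. The Landau--Kolmogorov inequality on unit balls, between the orders $4$ and $10$, gives
\[
|\partial^\alpha c(x)|\le\kappa\,\Xi(|x|-1)^{2/3},\qquad 2\le|\alpha|\le6,\ |x|\ge2 .
\]
Put $\tau=1$ on single points and $\tau(\bt)=\max(1,|t_1-t_2|^{-3/4})$ on pairs. The second part of Lemma~\ref{lem:kergin} gives, for large $|i-i'|$,
\[
\gamma(\bt,\bs)\le\gamma(\bt,\bs)^{3/4}\le\kappa\,\tau(\bt)\tau(\bs)\,\Xi(|i-i'|/2)^{1/2},
\]
and the last factor is square summable.

Finally, $\tau^2\rho$ is integrable because $\rho(\bt)\le\kappa r^{2-d}$ for $t_2-t_1=re$ and $r\le R$. This bound is known \cite{AD}, and we recall the argument. The vector $[X'(t_1),\{X'(t_2)-X'(t_1)\}/r]$ is uniformly non-degenerate, so $p_\bt(0)\le\kappa r^{-d}$. When $X'(\bt)=0$ we have $|X''(t_a)e|\le\kappa r\|X\|_{C^3}$, and hence $J(\bt)\le\kappa r^2\|X\|_{C^3}^{2d}$, with norms taken on $B(t_1,R)$. By Jensen's inequality, conditioning on $X'(\bt)=0$ does not increase the moments of this norm. \qed

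\subsection{Proof of Proposition~\ref{prop:chaos}}

Given $X'(\bt)=0$, the vector $y_\bt$ is standard Gaussian on $V_\bt^\perp=E_\bt\ominus V_\bt$. On this space, $J(\bt)=|P_\bt(y_\bt)|$ for a polynomial $P_\bt$ of degree $jd$. All norms on a finite-dimensional space of polynomials are equivalent. Comparing with the Gaussian $L^1$ norm, we get
\begin{equation}\label{eq:poly}
p_\bt(0)\,|P_\bt(y)|\le\kappa\,\rho(\bt)(1+|y|)^{jd},\qquad y\in V_\bt^\perp .
\end{equation}
For a signed measure $\mu$, put $\|\mu\|_*=\int e^{|y|^2/4}|\mu|(\mathrm dy)$. By \eqref{eq:poly}, $\|\mu_\bt\|_*\le\kappa|\psi|(\bt)\rho(\bt)$. In orthonormal coordinates of $E_\bt$,
\[
q!\,\|g_{q,\bt}\|^2=\sum_{|\alpha|=q}\frac1{\alpha!}\Big\{\int\prod_aH_{\alpha_a}(y_a)\,\mu_\bt(\mathrm dy)\Big\}^2 .
\]
Cram\'er's inequality $|H_q(x)|\le\kappa\sqrt{q!}\,e^{x^2/4}$ \cite[22.14.17]{AS} now gives the bound in \eqref{eq:chaos}.

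By (A.2)$[2k]$, $S(|\psi|)$ is square integrable and $\int|\psi|\rho<\infty$. Let $Z\in\cH$ be a unit vector, and write its projection onto $E_\bt$ as $aZ_0$ with $\|Z_0\|=1$. Then $\E\{H_q(Z)\mid y_\bt\}=a^qH_q(Z_0)$. Hence \eqref{eq:KR} gives
\[
\E\{S(\psi)H_q(Z)\}=q!\int\langle g_{q,\bt},Z^{\otimes q}\rangle\dd\bt .
\]
The variables $H_q(Z)$ span a dense subspace of the $q$th chaos, which proves the identity in \eqref{eq:chaos}. \qed

\section{Proof of Theorem~\ref{thm:var}}\label{app:var}

\subsection{Proof of Theorem~\ref{thm:var}(i)}

For $g\in E_\bt^{\otimes q}$ and $g'\in E_\bs^{\otimes q}$ we have $|\langle g,g'\rangle|\le\gamma(\bt,\bs)^q\|g\|\|g'\|$. Suppose that $|i-i'|$ is so large that $\gamma\le1/2$ on $\cT(\Delta_i)\times\cT(\Delta_{i'})$. Then Proposition~\ref{prop:chaos} and Lemma~\ref{lem:corr} give
\begin{equation}\label{eq:far}
\sum_{q\ge2}\big|\Cov\{\pi_qS(\psi\mathbf 1_i),\pi_qS(\psi'\mathbf 1_{i'})\}\big|
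\le\kappa\,\Gamma(i-i')^2\int_{\cT(\Delta_i)}|\psi|\tau^2\rho\int_{\cT(\Delta_{i'})}|\psi'|\tau^2\rho .
\end{equation}
For the finitely many other values of $i-i'$ we use the Cauchy--Schwarz inequality. This proves the absolute convergence of $\cC$, and the bound
\begin{equation}\label{eq:varbound}
\Var\{\pi_{\ge2}S(\psi)\}\le\kappa\sum_i\Big[\E\{S(\psi\mathbf 1_i)^2\}+\Big(\int_{\cT(\Delta_i)}|\psi|\tau^2\rho\Big)^2\Big].
\end{equation}

Let $\psi_n$ be uniformly bounded and supported in $\cT(W_{n+2})$, with $\int|\psi_n|\rho=o(n^d)$. We claim that the right side of \eqref{eq:varbound} is $o(n^d)$ for $\psi=\psi_n$. Put $U=S(\mathbf 1_0)\in L^2$. For any $A>0$, that right side is at most
\[
\kappa A\int|\psi_n|\rho+\kappa n^d\Big[\E\{U^2\mathbf 1(U>A)\}+\int_{\cT(\Delta_0)}\tau^2\mathbf 1(\tau^2>A)\rho\Big].
\]
The claim follows on letting $n$, and then $A$, tend to infinity.

We may therefore replace $w_n$ on $\cT(\Delta_i)$ by the constant $w_{n,i}=\int_{\Delta_i}w(x/n)\dd x$, and similarly for $w_n'$. By stationarity, the normalized covariance becomes
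\[
\sum_{q\ge2}\sum_i\Cov\{\pi_qS(\phi\mathbf 1_0),\pi_qS(\phi'\mathbf 1_i)\}\ n^{-d}\sum_{i'}w_{n,i'}w'_{n,i'+i}.
\]
The last factor is bounded and tends to $\langle w,w'\rangle_{L^2}$ for each $i$. Dominated convergence concludes the proof. The same argument applies when $q$ is restricted to any subset of $\{2,3,\dots\}$. \qed

\subsection{Proof of Theorem~\ref{thm:var}(ii)--(iii)}

Assume \eqref{eq:deg}, and let $\mu_\bt$ and $g_{q,\bt}$ be associated with $\phi$.

\paragraph{Step 1. The kernels of high order vanish on a subspace.}
For $\omega=(\omega_1,\dots,\omega_q)\in(\R^d)^q$, put $\bar\omega=\omega_1+\dots+\omega_q$. Let $G_q(\omega)$ be the integral of $\widehat g_{q,\bt}(\omega)$ over the tuples of $\cT$ with $t_1=0$, with respect to the other points. Lemma~\ref{lem:kergin}, applied to complex exponentials, gives for these tuples
\[
|\widehat g_{q,\bt}(\omega)|\le\|g_{q,\bt}\|\prod_{a=1}^q\kappa(1+|\omega_a|)^{2k}e^{R|\mathrm{Im}\,\omega_a|}.
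\]
By \eqref{eq:chaos}, $G_q$ is thus entire and of polynomial growth on the real space. Translating $\bt$ by $x$ multiplies $\widehat g_{q,\bt}$ by $e^{\ii\bar\omega\cdot x}$. Hence
\[
\Var\{\pi_qS(\phi\mathbf 1_{\cT(W_n)})\}=q!\int\Big|\int_{W_n}e^{\ii\bar\omega\cdot x}\dd x\Big|^2|G_q(\omega)|^2\prod_af(\omega_a)\dd\omega .
\]
Choose a bounded symmetric set $A$ of positive measure on which $f\ge\varepsilon>0$. For $q\ge2$, the function
\[
v\mapsto\int_{\bar\omega=v}|G_q(\omega)|^2\prod_a\mathbf 1_A(\omega_a)\dd\omega_1\cdots\mathrm d\omega_{q-1}
\]
is continuous with compact support. The Fej\'er kernel is an approximate identity, so \eqref{eq:deg} forces this function to vanish at $v=0$.

The convolution $\mathbf 1_A*\mathbf 1_A$ is positive on some ball $B(0,\delta)$, so $\mathbf 1_A^{*2m}$ is positive on $B(0,m\delta)$. Since $A$ is bounded, there is $q_0\ge2$ such that $\mathbf 1_A^{*q}(0)>0$ for all $q\ge q_0$, even or odd. For these $q$, $G_q$ vanishes on a subset of positive measure of the subspace $\{\bar\omega=0\}$. By analyticity it vanishes on the whole subspace.

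\paragraph{Step 2. Deterministic shifts.}
For $h\in C_c^\infty(\R^d)$, define $h_\bt\in E_\bt$ by $\langle h_\bt,Z\rangle=Z[h]$. By Lemma~\ref{lem:kergin}, $\|h_\bt\|$ is bounded on $\cT$. Write $h(x)=\int e^{\ii\omega\cdot x}\check h(\omega)\dd\omega$. The integral of $\langle g_{q,\bt},h_\bt^{\otimes q}\rangle$ over the tuples with $t_1=x$ equals $\int e^{\ii\bar\omega\cdot x}G_q(\omega)\prod_a\check h(\omega_a)\dd\omega$, and it has compact support in $x$. Fourier inversion and Step~1 give
\begin{equation}\label{eq:vanish}
\int_\cT\langle g_{q,\bt},h_\bt^{\otimes q}\rangle\dd\bt=(2\pi)^d\int_{\bar\omega=0}G_q(\omega)\prod_a\check h(\omega_a)\dd\omega_1\cdots\mathrm d\omega_{q-1}=0,\qquad q\ge q_0 .
\end{equation}

For $\lambda\in\R$, the generating function of the Hermite polynomials gives
\begin{equation}\label{eq:series}
m_\bt^h(\lambda):=\int e^{\lambda\langle h_\bt,y\rangle-\lambda^2\|h_\bt\|^2/2}\mu_\bt(\mathrm dy)=\sum_{q\ge0}\lambda^q\langle g_{q,\bt},h_\bt^{\otimes q}\rangle .
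\end{equation}
By \eqref{eq:chaos}, this series can be integrated term by term over $\cT(B)$ for any bounded $B$.

Write $h_\bt=v_\bt+v_\bt'$ with $v_\bt\in V_\bt$ and $v'_\bt\in V_\bt^\perp$. In \eqref{eq:series}, the exponential shifts the Gaussian measure on $V_\bt^\perp$ by $\lambda v_\bt'$ and multiplies it by $e^{-\lambda^2\|v_\bt\|^2/2}$. Thus $m^h_\bt(\lambda)$ is the Kac--Rice integrand of the field $X_\lambda=X+\lambda h$:
\begin{equation}\label{eq:shift}
m_\bt^h(\lambda)=p_\bt\{-\lambda h'(\bt)\}\,\E\Big(\phi[\bt,\iota\{X_\lambda''(\bt)\}]\prod_a|\det X_\lambda''(t_a)|\,\Big|\,X'(\bt)=-\lambda h'(\bt)\Big).
\end{equation}
Moreover, \eqref{eq:poly} yields, for $\lambda\ge1$,
\begin{equation}\label{eq:dom}
|m_\bt^h(\lambda)|\le\kappa\,\rho(\bt)\,\lambda^{jd}e^{-\lambda^2\|v_\bt\|^2/2}.
\end{equation}
The entries of $X'(t_a)$ and of $\{X'(t_a)-X'(t_b)\}/|t_a-t_b|$ belong to $V_\bt$ and have bounded variances. Therefore, for all $a\ne b$,
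\begin{equation}\label{eq:lower}
|h'(t_a)|\le\kappa\|v_\bt\|,\qquad \frac{|h'(t_a)-h'(t_b)|}{|t_a-t_b|}\le\kappa\|v_\bt\| .
\end{equation}

\paragraph{Step 3. A deterministic identity.}
Let $h_0(x)$ be the first coordinate of $x$. Let $h$ be a smooth function, equal to $h_0$ outside a compact set $K$, whose critical points $x_1,\dots,x_m$ are non-degenerate. Suppose that every tuple formed from these points is a Lebesgue point of all the functions $\phi(\cdot,\ell)$. We claim that
\begin{equation}\label{eq:identity}
\sum_{\bx\subset\{x_1,\dots,x_m\}}\phi[\bx,\iota\{h''(\bx)\}]=0,
\end{equation}
where the sum is over all tuples.

Let $B$ be a closed ball containing the $(R+1)$-neighborhood of $K$. Multiply $h$ and $h_0$ by one smooth compactly supported function that equals $1$ on the $(R+1)$-neighborhood of $B$, and keep the same names. Then $h_\bt=(h_0)_\bt$ outside $\cT(B)$. By \eqref{eq:vanish} and \eqref{eq:series},
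\[
\Pi(\lambda)=\int_{\cT(B)}\{m_\bt^h(\lambda)-m_\bt^{h_0}(\lambda)\}\dd\bt
\]
is a polynomial, and $\Pi(0)=0$. A polynomial with a finite limit at $+\infty$ is constant. So it suffices to show that $\Pi(\lambda)$ tends to the left side of \eqref{eq:identity}.

Choose small disjoint closed balls $B_a\subset B$ centered at the $x_a$, such that $|y-y'|\le\kappa|h'(y)-h'(y')|$ on each of them. Suppose that some point of $\bt\in\cT(B)$ lies in none of the balls, or that two of its points lie in the same ball. Then \eqref{eq:lower} bounds $\|v_\bt\|$ from below. By \eqref{eq:dom} and the integrability of $\rho$, these tuples contribute $o(1)$. The whole contribution of $h_0$ is $o(1)$ for the same reason.

The remaining tuples lie in products of distinct balls. Consider one such product, with center $\bx$, and substitute $\bt=\bx+z/\lambda$. On this product $\rho$ is bounded, and $|\bt-\bx|\le\kappa\|v_\bt\|$ by \eqref{eq:lower}. So \eqref{eq:dom} shows that $\lambda^{-jd}|m^h_\bt(\lambda)|\le\kappa e^{-|z|^2/\kappa}$.

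For bounded $z$, we have $\lambda h'(\bt)\to h''(\bx)z$, where $h''(\bx)$ acts block by block. Under the conditioning in \eqref{eq:shift}, $X''_\lambda(\bt)/\lambda\to h''(\bx)$ in every $L^p$. By the Lebesgue point property, $\lambda^{-jd}m^h_\bt(\lambda)$ converges in $L^1_{\rm loc}(\mathrm dz)$ to
\[
\phi[\bx,\iota\{h''(\bx)\}]\ p_\bx\{-h''(\bx)z\}\prod_{x\in\bx}|\det h''(x)| .
\]
The integral of this function over $z$ is $\phi[\bx,\iota\{h''(\bx)\}]$, which proves the claim.

\paragraph{Step 4. Conclusion.}
For each $0\le\ell<d$ there is a smooth function, equal to $h_0$ outside a compact set, that has exactly two critical points, both non-degenerate, with indices $\ell$ and $\ell+1$ \cite[Lemma~8.2]{Mil}. Using several such perturbations with disjoint supports, we can create any finite list of pairs with adjacent indices.

Let $d\ge2$. A compactly supported diffeomorphism moves these critical points to any prescribed distinct positions and preserves their indices. Hence \eqref{eq:identity} holds for almost all positions. A single pair at distance greater than $R$ gives $\phi(t,\ell)+\phi(t,\ell+1)=0$, so $\phi(t,\ell)=a(-1)^\ell$.

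Now let $2\le j\le k$, and suppose that $\phi=0$ a.e.\ on tuples of $2,\dots,j-1$ points. Take $j$ points $\bx$ with arbitrary indices $\ell$. Give each of them a partner with an adjacent index, at distance greater than $R$ from all other points. The one-point terms of \eqref{eq:identity} cancel in pairs, and what remains is $j!\,\phi(\bx,\ell)=0$ for almost every $\bx$. This proves (ii) by induction. It also proves (iii) for $d\ge2$, because no nonzero multiple of $\mathbf 1(\ell\in\cL)$ alternates in sign.

Let $d=1$. The construction places alternating maxima and minima at any increasing sequence of even length. If $\cL$ has one element, the points with index in $\cL$ can form any finite set. So, for every $j$, the sum of $\tilde\phi$ over the tuples drawn from almost every set of $j$ points is zero. If $\cL=\{0,1\}$, this holds for even $j$. Two distant points then show that $\tilde\phi=0$ on single points, and adding one distant point covers odd $j$. In both cases, induction on $j$ gives $\tilde\phi=0$ a.e. \qed

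\section{Proof of Theorem~\ref{thm:clt}}\label{app:clt}

We use the following result \cite{NP,PT}. For $1\le q\le Q$, let $g_{q,n}\in\cH^{\otimes q}$ be symmetric tensors such that $\|g_{q,n}\|$ converges and such that the contractions $g_{q,n}\otimes_rg_{q,n}$, $1\le r<q$, tend to $0$. Then $\{I_q(g_{q,n})\}_{q\le Q}$ converges in distribution to a vector of independent centered Gaussian variables with the limiting variances.

Let $u_n\to u$ in $\R^m$. Then $u_n\cdot\Phi_n=S(\psi_n)$, where $\psi_n$ is uniformly bounded and supported in $\cT(W_n)$. Fix $q\ge2$, and let $g_{q,n}=n^{-d/2}\int g_{q,\bt}\dd\bt$ be the $q$th kernel of $n^{-d/2}S(\psi_n)$. Its norm converges by the proof of Theorem~\ref{thm:var}(i).

The squared norm of $g_{q,n}\otimes_rg_{q,n}$ is an integral over four tuples. In the integrand, the four tensors are contracted along a cycle, at least once along each edge. By \eqref{eq:chaos}, this squared norm is at most
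\[
\kappa n^{-2d}\int_{\cT(W_n)^4}\gamma(\bt^1,\bt^2)\gamma(\bt^2,\bt^3)\gamma(\bt^3,\bt^4)\gamma(\bt^4,\bt^1)\prod_{a=1}^4\rho(\bt^a)\dd\bt^a .
\]
We apply Lemma~\ref{lem:corr}(ii). Each tuple receives a factor $\tau^2$, which is integrable against $\rho$. With $\Gamma_n=\Gamma\mathbf 1_{W_{2n+2}}$, we obtain the bound
\[
\kappa n^{-d}\|\Gamma_n*\Gamma_n\|_{\ell^2}^2\le\kappa n^{-d}\|\Gamma_n\|_{\ell^1}^2\|\Gamma\|_{\ell^2}^2 .
\]
It tends to $0$, because $\Gamma\in\ell^2$ implies $\|\Gamma_n\|_{\ell^1}=o(n^{d/2})$.

The limiting variance of the chaos components of order greater than $Q$ is a tail of the series defining $\cC$, so it tends to $0$ as $Q\to\infty$. Hence $n^{-d/2}u_n\cdot\pi_{\ge2}\Phi_n$ converges in distribution to $\cN(0,u^\top\Sigma u)$. The convergence is joint with that of any sequence in $\cH$ whose variance converges, and the two limits are independent. Taking $u_n=u$ proves the first assertion.

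Suppose that $\Sigma$ is positive definite. For a unit vector $v$, the vectors $u_n=n^{d/2}\Var(\Phi_n)^{-1/2}v$ are bounded for large $n$. Along any subsequence on which $u_n\to u$, the variance of $n^{-d/2}u_n\cdot\pi_1\Phi_n$ tends to $1-u^\top\Sigma u$. Along this subsequence, $n^{-d/2}u_n\cdot(\Phi_n-\E\Phi_n)$ therefore converges to $\cN(0,1)$. This proves the second assertion. \qed

\section{Proof of Theorem~\ref{thm:K}}\label{app:K}

Here $k=2$, and in part (i) we take $R=r_m$.

\subsection{The first chaos}

\begin{lemma}\label{lem:first}
If $\bX$ is isotropic and satisfies (A.2)$[4]$ and (A.5), then
\[
n^{d/2}\,\E\Big\{|\pi_1\hat\rho_\cL|+\sup_{r\le R}|\pi_1P_n(r)|\Big\}\to0 .
\]
\end{lemma}

\begin{proof}
Take $\psi(\bt,\ell)=\mathbf 1(\ell_1,\ell_2\in\cL)$ and $\bt=(x+u/2,x-u/2)$, and write $\rho_u=\rho(\bt)$. The symbol of $g_{1,\bt}$ has the form $e^{\ii\omega\cdot x}z_u(\omega)$, and $\int|z_u|^2\dd F\le\kappa\rho_u^2$ by \eqref{eq:chaos}.

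The reflection $X\mapsto X(-\,\cdot)$ preserves the law of $\bX$. It exchanges the Hessians at $\pm u/2$ and preserves the condition that both gradients vanish. So $z_u$ is even. We also have $z_u(0)=0$, and Lemma~\ref{lem:kergin} bounds the second derivatives of $z_u$ on the unit ball by $\kappa\rho_u$. Hence
\[
|z_u(\omega)|\le\kappa\rho_u|\omega|^2,\qquad|\omega|\le1 .
\]

We have $\pi_1P_n(r)=\int_{|u|\le r}Z_{n,u}\dd u$, where $Z_{n,u}$ is the average of $g_{1,\bt}$ over $x$ in a box with sides between $n/2$ and $n$. Thus
\[
n^d\|Z_{n,u}\|^2\le\kappa\int D_n|z_u|^2\dd F,\qquad D_n(\omega)=n^{-d}\prod_{a=1}^d\min(n^2,4\omega_a^{-2}).
\]
The mean of $D_n$ over the sphere of radius $\lambda$ is at most $\kappa\min(n^d,n^{-1}\lambda^{-d-1})$. To see the second bound, consider the part of the sphere where $|\omega_a|$ is the largest coordinate. There we bound the $a$th factor by $4d\lambda^{-2}$ and integrate over the other coordinates, each of which contributes $O(n)$.

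By isotropy, $F$ is rotation invariant and $z_{Ou}(\omega)=z_u(O^\top\omega)$ for orthogonal $O$. So the mean of $n^d\|Z_{n,Ou}\|^2$ over $O$ is at most $\kappa\rho_u^2\varepsilon_n$, where
\[
\varepsilon_n=n^{-1}+\int_{|\omega|\le1}\min(n^d,n^{-1}|\omega|^{-d-1})\,|\omega|^4F(\mathrm d\omega).
\]
By (A.5), $\int_{|\omega|\le\lambda}|\omega|^4\dd F=o(\lambda^d)$. Splitting the unit ball into $B(0,1/n)$ and dyadic shells shows that $\varepsilon_n\to0$. Finally,
\[
n^{d/2}\,\E\sup_{r\le R}|\pi_1P_n(r)|\le n^{d/2}\int_{|u|\le R}\|Z_{n,u}\|\dd u\le\kappa\,\varepsilon_n^{1/2}\int_{|u|\le R}\rho_u\dd u\to0 .
\]
The argument for $\hat\rho_\cL$ is the same, with one point instead of two.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:K}(i)}

Put $\bar Z_n(r)=n^{d/2}\{P_n(r)-\E P_n(r)\}$. When $\hat\rho_\cL>0$,
\begin{equation}\label{eq:delta}
n^{d/2}\{\hat K_\cL(r)-K_\cL(r)\}=\hat\rho_\cL^{\,-2}\big\{\bar Z_n(r)-K_\cL(r)(\hat\rho_\cL+\rho_\cL)\,n^{d/2}(\hat\rho_\cL-\rho_\cL)\big\}.
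\end{equation}
Theorem~\ref{thm:clt}, Lemma~\ref{lem:first} and Slutsky's lemma give the convergence. For $v=(v_0,\dots,v_m)$ they give $v^\top\Sigma_\cL v=\cC(\phi,\phi)$, where $\phi$ is as in Theorem~\ref{thm:var}(iii) with
\begin{equation}\label{eq:SigmaL}
\tilde\phi(t)=v_0-\frac2{\rho_\cL}\sum_{a=1}^mv_aK_\cL(r_a),\qquad
\tilde\phi(t_1,t_2)=\frac1{\rho_\cL^2}\sum_{a=1}^mv_a\mathbf 1(|t_1-t_2|\le r_a).
\end{equation}
If $\cC(\phi,\phi)=0$, then $\tilde\phi=0$ a.e. The second formula forces $v_1=\dots=v_m=0$, and the first then gives $v_0=0$. \qed

\subsection{A fourth moment bound}

For an interval $I=(r,r']\subset[0,R]$, put
\[
Z_n(I)=n^{d/2}\pi_{\ge2}\{P_n(r')-P_n(r)\},\qquad \vartheta(I)=\int_{|u|\in I}\rho_u\dd u .
\]

\begin{lemma}\label{lem:four}
Under (A.2)$[8]$ and (A.3)$[8]$, $\E\{Z_n(I)^4\}\le\kappa\{\vartheta(I)^{4/3}+n^{-d}\}$, uniformly in $I$ and $n\ge2R$.
\end{lemma}

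\begin{proof}
Write $\vartheta=\vartheta(I)$ and $n^d\{P_n(r')-P_n(r)\}=\sum_iS_i$, where $S_i$ collects the pairs with $t_1\in\Delta_i$. There are $O(n^d)$ terms. We have $|S_i|\le\kappa U_i$, where $U_i$ counts the pairs of $\bY$ with $t_1\in\Delta_i$ and $|t_1-t_2|\in I$. Since $\E U_i=\vartheta$ and $\E U_i^4\le\kappa$, H\"older's inequality gives $\E U_i^2\le\kappa\vartheta^{2/3}$. With $\xi_i=S_i-\E S_i-\pi_1S_i$,
\[
\E\{Z_n(I)^4\}=n^{-2d}\sum_{i_1,\dots,i_4}\E(\xi_{i_1}\xi_{i_2}\xi_{i_3}\xi_{i_4}).
\]

\emph{Step 1. Blocks.} Let $\varepsilon_0=1/48$ and $L_0=0$. By Lemma~\ref{lem:corr}(i), we can choose $L_0<L_1<\dots<L_4$ with the following property. If $|i-i'|>L_{l+1}$, then two tuples within distance $3L_l+R+\sqrt d$ of $i$ and $i'$ respectively, with at most eight points in total, are disjoint and satisfy $\gamma\le\varepsilon_0$.

Given $i_1,\dots,i_4$, join $a$ and $b$ when $|i_a-i_b|\le L_l$, and consider the partition of $\{1,2,3,4\}$ into connected components. It becomes coarser as $l$ grows, so it is the same for $l$ and $l+1$ for some $l\le3$. We call the components \emph{blocks}. Within a block, the lattice points are at distance at most $3L_l$. Between blocks, they are at distance greater than $L_{l+1}$.

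\emph{Step 2. Representation of a block.} For a block $C$, expand $\prod_{a\in C}\xi_{i_a}$. Each term consists of a product $\prod_{a\in C'}S_{i_a}$ with $C'\subseteq C$, of some factors $\E S_{i_a}$, and of some factors $\pi_1S_{i_a}=\int g_{1,\bs}\dd\bs$. Sorting the tuples according to the points they share, we can write $\prod_{a\in C'}S_{i_a}=S(\psi)$. This statistic has order at most $2|C'|$, a bounded range, and $\int|\psi|\rho\le\kappa\,\E\prod_{a\in C'}U_{i_a}$.

Let $\bu$ be the concatenation of its tuple $\bt$ with the pairs $\bs$. It has at most $2|C|$ points, which are distinct for almost every $\bu$. We attach to the term a signed measure $\mu^C_\bu$ on $E_\bu$. This measure is the product of $\mu_\bt$ and of the standard Gaussian measure on $E_\bu\ominus E_\bt$, multiplied by the constant factors and by the linear forms $\langle g_{1,\bs},y\rangle$. If $C'$ is empty, $\bt$ is absent and $\mu_\bt$ is replaced by $1$. By \eqref{eq:poly} and \eqref{eq:chaos},
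\begin{equation}\label{eq:mass}
\int\|\mu^C_\bu\|_*\dd\bu\le\kappa\,\vartheta^{|C\setminus C'|}\,\E\prod_{a\in C'}U_{i_a}\le
\begin{cases}\kappa\vartheta,&|C|=1,\\ \kappa\vartheta^{2/3},&|C|=2,\\ \kappa,&|C|\ge3.\end{cases}
\end{equation}
When $|C|=1$, we represent the three terms together by the measure
\[
\mu^C_\bt(\mathrm dy)=\mu_\bt(\mathrm dy)-\{\mu_\bt(E_\bt)+\langle g_{1,\bt},y\rangle\}\,\cN(\mathrm dy),
\]
where $\cN$ is the standard Gaussian measure on $E_\bt$. It satisfies \eqref{eq:mass}, and it integrates every affine function to zero.

By \eqref{eq:KR}, $\E(\xi_{i_1}\cdots\xi_{i_4})$ is a sum of a bounded number of integrals, over one tuple $\bu^C$ for each block, of
\begin{equation}\label{eq:Lambda}
\int\Lambda(y)\prod_C\mu^C_{\bu^C}(\mathrm dy^C).
\end{equation}
Here $\Lambda$ is the joint density of the vectors $y_{\bu^C}$, divided by the product of their marginal densities.

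\emph{Step 3. Expansion in the correlations.} For a pair $e=\{C_1,C_2\}$ of blocks, put $\gamma_e=\gamma(\bu^{C_1},\bu^{C_2})\le\varepsilon_0$. The joint covariance matrix is $\mathrm{Id}+\sum_e\gamma_eA_e$, where $A_e$ has norm at most $1$ and couples only the two blocks of $e$. Replace each $\gamma_e$ by a complex variable $z_e$ and put $A(z)=\sum_ez_eA_e$. Then
\[
\Lambda=\det\{\mathrm{Id}+A(z)\}^{-1/2}\exp\Big(-\tfrac12y^\top\big[\{\mathrm{Id}+A(z)\}^{-1}-\mathrm{Id}\big]y\Big).
\]
For $\max_e|z_e|\le2\varepsilon_0$ we have $\|A(z)\|\le1/4$, so $\Lambda$ is holomorphic and bounded by $\kappa e^{|y|^2/4}$. By Cauchy's estimates, the coefficient of $z^\beta$ in \eqref{eq:Lambda} is at most $\kappa(2\varepsilon_0)^{-|\beta|}\prod_C\|\mu^C_{\bu^C}\|_*$ in absolute value.

Differentiating a Gaussian density in $z_e$ amounts to differentiating it once in each of the two blocks of $e$. So the coefficient of $z^\beta$ in $\Lambda$ is a polynomial of degree at most $\sum_{e\ni C}\beta_e$ in $y^C$. Consequently, $z^\beta$ appears in \eqref{eq:Lambda} only if $\sum_{e\ni C}\beta_e\ge2$ for every block with $|C|=1$.

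It follows that \eqref{eq:Lambda} is bounded by $\kappa\Theta\prod_C\|\mu^C_{\bu^C}\|_*$, where we may always take $\Theta=1$. If some block has size one, then $|\beta|\ge2$ and we may take $\Theta=\max_e\gamma_e^2$. If all four blocks have size one, we may take $\Theta=\gamma_e^2\gamma_{e'}^2$, where $\gamma_e\ge\gamma_{e'}$ are the two largest correlations. Indeed, in that case $|\beta|\ge4$, and a block outside $e$ supplies at least two factors other than $z_e$.

\emph{Step 4. Summation.} By Lemma~\ref{lem:corr}(i), $\gamma_e\le\Gamma(i-i')$, where $i$ and $i'$ are lattice points of the two blocks and $\Gamma\in\ell^2$. Each block has $O(n^d)$ positions and $O(1)$ shapes. Using \eqref{eq:mass}, the contributions to $\sum|\E(\xi_{i_1}\cdots\xi_{i_4})|$ are bounded as follows, up to a constant.
\[
\begin{array}{c|ccccc}
\text{block sizes}&4&3,1&2,2&2,1,1&1,1,1,1\\\hline
\text{bound}&n^d&\vartheta n^d&\vartheta^{4/3}n^{2d}&\vartheta^{8/3}n^{2d}&\vartheta^4n^{2d}
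\end{array}
\]
Since $\vartheta\le\kappa$, the lemma follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:K}(ii)}

The finite-dimensional distributions converge by part (i). By \eqref{eq:delta}, it suffices to show that $\bar Z_n$ is asymptotically equicontinuous in probability.

The measure $\vartheta$ is finite and has a positive density on $(0,R]$. For each $l$, split $(0,R]$ into $2^l$ intervals of equal $\vartheta$-measure. Let $M_l$ be the maximum of $|Z_n(I)|$ over these intervals, and $r^{(l)}$ the left endpoint of the one that contains $r$. Lemma~\ref{lem:four} gives
\[
\E M_l\le\kappa\,(2^{-l/3}+2^ln^{-d})^{1/4}.
\]
Choose $l_n$ with $2^{l_n}\asymp n^{3d/4}$. The function $P_n$ is nondecreasing, and the increment of $\E P_n$ over $I$ is at most $\vartheta(I)$. So, if $r$ lies in the interval $(r',r'']$ of level $l_n$, then
\[
|\bar Z_n(r)-\bar Z_n(r')|\le|\bar Z_n(r'')-\bar Z_n(r')|+\kappa n^{d/2}2^{-l_n}.
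\]
We chain from level $l_n$ down to a fixed level $l$ and use Lemma~\ref{lem:first} for the first chaos. As $n\to\infty$,
\[
\E\sup_{0<r\le R}|\bar Z_n(r)-\bar Z_n(r^{(l)})|\le2\sum_{l<l'\le l_n}\E M_{l'}+\kappa n^{-d/4}+o(1)\le\kappa2^{-l/12}+o(1).
\]
Letting $l\to\infty$ gives the asymptotic equicontinuity. Hence $\bar Z_n$ is tight in $D[0,R]$ and its limit has continuous paths. \qed

\end{document}
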